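# Super-Resolution Between the Rayleigh and Prony Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

A spike train on a one-dimensional lattice of span $\Delta$, with density at most one, is observed through its Fourier transform on $|\omega|\le\Omega$. The noise is adversarial, with root mean square size $\epsilon$ per unit length. Stable recovery of every such train requires $\Omega\ge2\pi$, that is, two measurements per spike. We show that $\Omega>\pi$ suffices when the amplitudes are independent and uniform on $[-1,1]$, and we find the exact price in noise.

Let $\epsilon=\Delta^b$ and $\Delta\to0$. The mean squared error per unit length, minimax over supports of Rayleigh index at most $R$, tends to zero if
$$b>\max\{R,\ \pi/(\Omega-\pi)\},$$
and stays away from zero if $b$ is below this value. For a Bernoulli support of density one, the critical exponent is $\max\{1,\pi/(\Omega-\pi)\}$, and below it no method asymptotically improves on the estimate zero. For a jittered periodic support and $\pi<\Omega<2\pi$, we locate the transition to within a constant factor in $\epsilon$. The reconstructions use exhaustive search.

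**Key Words and Phrases.** Super-resolution. Rayleigh index. Sparse spike trains. Ingham inequalities. Vandermonde determinants. All-or-nothing transitions.

## 1 Introduction

Let $\mu=\sum_{t\in S}a_t\delta_t$ be a spike train with real amplitudes $|a_t|\le1$, supported in the grid $\mathbb G=\Delta\mathbf Z\cap[0,L)$. The span $\Delta\le1/2$ is small, and the length $L$ is a positive integer. With $\hat\mu(\omega)=\int e^{-i\omega t}d\mu(t)$, the data are
$$y(\omega)=\hat\mu(\omega)+z(\omega),\quad|\omega|\le\Omega,\qquad\|z\|_{L_2[-\Omega,\Omega]}\le\epsilon\sqrt L.\tag{1}$$
The noise may depend on $\mu$ in any way. We write
$$\|\nu\|_2^2=\sum_t\nu\{t\}^2,\qquad\|\nu\|_\Omega=\|\hat\nu\|_{L_2[-\Omega,\Omega]},\qquad\kappa=\Omega/\pi.$$
The data have $\kappa$ real degrees of freedom per unit length.

Following Donoho [8], a set has *Rayleigh index at most $R$* if, for some integer $1\le R'\le R$, no interval $[t,t+R')$ contains more than $R'$ of its points. Such a set has density at most one, but may contain clusters of $R$ adjacent lattice points.

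### 1.1 The Prony threshold $\Omega=2\pi$

Donoho proved that for $\Omega>4\pi$ the worst-case noise amplification in this class is polynomial in $1/\Delta$. His report places the exponent between $2R-1$ and $4R+1$ and asks for its value. The exponent $2R-1$ has since been established in several sparse and clustered models [4, 6, 7, 13]. For Donoho's class and $\Omega>2\pi$, it follows from the divided-difference inequalities of [2, 3].

The bandwidth $2\pi$ supplies the two measurements per spike that Prony's method uses. No guarantee for all amplitudes can lower it. If $1/2\in\Delta\mathbf Z$, the unit combs on the integers and on the half-integers of $[0,L)$ have disjoint supports. Yet for $\Omega<2\pi$ their data differ by $O(1)$ as $L\to\infty$.

### 1.2 The Rayleigh threshold $\Omega=\pi$

Rayleigh's criterion, in the form used in [8], asks only for $\Omega\ge\pi$. Between the two thresholds, Theorem 1 of [8] shows that uniqueness can fail, but not whether failure is the rule or the exception. The two combs have very special amplitudes. We therefore keep the worst case over supports and noise, and average over amplitudes.

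Throughout, the amplitudes are independent and uniform on $[-1,1]$, given the support.

**Definition 1** *The* **typical error** *is*
$$\mathcal E(\epsilon;R,\Delta,\Omega)=\limsup_{L\to\infty}\ \frac1L\ \inf_{\tilde\mu}\ \sup_S\ \mathbf E\ \sup_z\|\tilde\mu(y)-\mu\|_2^2.$$
*Here $\tilde\mu$ ranges over measurable rules, $S\subset\mathbb G$ over sets of Rayleigh index at most $R$, and $z$ over the noises allowed in (1).*

### 1.3 Theoretical results

**Theorem 1** *Let $R\ge1$ be an integer, let $\Omega>\pi$, and put*
$$e(R,\Omega)=\max\Big\{R,\ \frac{\pi}{\Omega-\pi}\Big\}.$$

*a. If $b>e(R,\Omega)$, then $\mathcal E(\Delta^b;R,\Delta,\Omega)\to0$ as $\Delta\to0$.*

*b. If $0<b<e(R,\Omega)$, then $\liminf_{\Delta\to0}\mathcal E(\Delta^b;R,\Delta,\Omega)>0$. If instead $\Omega\le\pi$, this holds for every $b>0$.*

Part a is attained by a *sparsest feasible reconstruction*. Consider all measures on $\mathbb G$ with Rayleigh index at most $R$, amplitudes in $[-1,1]$, and transform within $\epsilon\sqrt L$ of $y$. Choose one with the fewest atoms. The guarantee for this rule holds at every length.

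**Theorem 2** *Let $\Omega>\pi$, and fix $\alpha>0$ with $\alpha\le1/R$ and $\alpha<\kappa-1$. Suppose $0<\epsilon\le\Delta^R$, and put*
$$\vartheta=\epsilon^\alpha\Delta^{-1}\log(1/\Delta).$$
*Fix $S\subset\mathbb G$ of Rayleigh index at most $R$. Let $u^*$ be the largest number of points of $S$ omitted by a sparsest feasible reconstruction, over all allowed noises. Then, for all $L$ and all integers $k\ge1$,*
$$\mathbf P(u^*\ge k)\le\big(C(L/k)^{5/2}\vartheta\big)^k,\tag{2}$$
*and every such reconstruction satisfies*
$$\|\tilde\mu-\mu\|_2^2\le C\big(u^*+\Delta^{2-2R}\epsilon^2L\big).\tag{3}$$
*The constant $C$ depends only on $R,\Omega,\alpha$.*

In particular, when $L^{5/2}\vartheta$ is small, the entire support is recovered with high probability.

For random supports the transition is as abrupt as possible. In the *Bernoulli model*, each site of $\mathbb G$ is occupied independently with probability $\Delta$. Its Rayleigh index is unbounded as $L\to\infty$. Define $\mathcal E_B$ as in Definition 1, with the supremum over $S$ replaced by an expectation. The estimate $\tilde\mu=0$ has error $1/3$.

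**Theorem 3** *Let $\Omega>\pi$ and $\epsilon=\Delta^b$. As $\Delta\to0$,*
$$\mathcal E_B\to\begin{cases}0,&b>e(1,\Omega),\\ 1/3,&0<b<e(1,\Omega).\end{cases}$$

In the *jittered model*, one site is chosen uniformly and independently from each interval $[j,j+\frac12)$, $0\le j<L$. Define $\mathcal E_J$ in the same way.

**Theorem 4** *Let $\pi<\Omega<2\pi$, and let $\epsilon$ vary with $\Delta$. As $\Delta\to0$,*
$$\mathcal E_J\to\begin{cases}0,&\text{if }\ \epsilon\,\Delta^{-\pi/(\Omega-\pi)}\to0,\\ 1/3,&\text{if }\ \epsilon\,\Delta^{-\pi/(\Omega-\pi)}\to\infty.\end{cases}$$

Sections 2 through 5 develop the tools. Section 6 assembles them into proofs of the four theorems.

### 1.4 Interpretation of the theory

For typical amplitudes, the bandwidth threshold for super-resolution is Rayleigh's, at half the Prony bandwidth. The two terms of $e(R,\Omega)$ describe different obstructions.

The first is local. A cluster of $R$ spikes can be shifted by one site while changing the data by only $\Delta^R$.

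The second is a shortage of information. At density one, the band delivers about $\kappa\log(1/\epsilon)$ nats per spike. The amplitude uses up $\log(1/\epsilon)$ of these, and the position requires $\log(1/\Delta)$. This forces $\epsilon^{\kappa-1}\lesssim\Delta$.

Theorem 1 says that there is no third obstruction and that the two do not compound. Thus the exponent stays at $R$ all the way down to $\Omega=\pi(1+1/R)$. Below that bandwidth it does not depend on $R$ at all.

## 2 Interpolation on Regular Sets

The letters $C,c$ denote positive constants that may change from line to line. They never depend on $L$, $\Delta$, $\epsilon$ or the particular support. A *cell* is an interval $[k,k+1)$, $k\in\mathbf Z$.

Let $\chi$ be a real Schwartz function with $\hat\chi=1$ on $[-\Omega,\Omega]$. Plancherel's theorem and the decay of $\chi$ give
$$\|\nu\|_\Omega^2\le2\pi\|\chi\star\nu\|_{L_2}^2\le C\sum_k|\nu|([k,k+1))^2.\tag{4}$$
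We need an inequality in the other direction.

**Definition 2** *A finite set $\Lambda$ is* **$(D,K)$-regular** *if $\#(\Lambda\cap I)\le D|I|+K$ for every bounded interval $I$. Its* **$\rho$-clusters** *are its maximal runs of consecutive points with gaps less than $\rho$. For $t\in\Lambda$, put*
$$w_t(\Lambda)=\prod_{s\in\Lambda,\ s\ne t}\min(1,|t-s|).$$

A set of Rayleigh index at most $R$ is $(1,R)$-regular, and its $1$-clusters have at most $R$ points.

**Lemma 1** *Let $0<D<\kappa$. There is $\delta\in(0,1]$, depending only on $D$ and $\Omega$, with the following property. For each $(D,K)$-regular $\Lambda$ and each $t\in\Lambda$, some function $\psi_t$ with spectrum in $[-\Omega+\delta,\Omega-\delta]$ vanishes on $\Lambda\setminus\{t\}$ and satisfies*
$$|\psi_t(t)|\ge w_t(\Lambda),\qquad|\psi_t(x)|\le C(1+|x-t|)^{-2}.$$

**Lemma 2** *In the same setting, let $X$ be any finite set. There is a family of at most $16\pi|X|/\delta$ cells such that every real measure $\nu$ on $\Lambda\cup X$ satisfies*
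$$\sum_t w_t(\Lambda)^2\,\nu\{t\}^2\le C\|\nu\|_\Omega^2,$$
*where the sum is over the points of $\Lambda$ outside those cells.*

In both lemmas, $C$ depends only on $D,K,\Omega$. When $X$ is empty, no cells are excluded. The proofs are in Section 7.

## 3 Counting Consistent Supports

The union of the true support and a competing support may have density two. This exceeds $\kappa$ in the range of interest, so Lemma 2 cannot be applied to it. We adjoin to the competitor only a thin subset of the true spikes. The random amplitudes of those spikes are enough to rule the competitor out.

Fix $D,K,R$, and $\rho\in(0,1]$, and let
$$0<\alpha\le1/R,\qquad D(1+\alpha)<\kappa,\qquad0<\epsilon\le\Delta^R.$$
Let $S\subset\mathbb G$ be $(D,K)$-regular, with $\rho$-clusters of at most $R$ points. Fix also a finite real measure $\sigma$; it will be zero except in the proof of Theorem 3.

Call a $(D,K)$-regular set $S'\subset\mathbb G$ *consistent* if it carries a real measure $\mu'$ with
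$$\|\mu'-\mu+\sigma\|_\Omega\le3\epsilon\sqrt L.$$
Let $N(u,v)$ count the consistent sets with $|S\setminus S'|=u$ and $|S'\setminus S|=v$.

**Proposition 1** *Uniformly in $S$ and $\sigma$,*
$$\mathbf EN(u,v)\le\Big(\frac{CL}u\Big)^{3u/2}\epsilon^{\alpha u}\Big(\frac{CL\log(1/\Delta)}{v\Delta}\Big)^v,$$
*where a factor with exponent zero is read as $1$.*

**Proof.** Fix $S'$, and put $U=S\setminus S'$ and $V=S'\setminus S$. Number the clusters of $S$ from left to right. Suppose cluster $i$ has $n_i$ points, of which $u_i$ lie in $U$.

*Selection.* Lay half-open intervals of lengths $\alpha n_1,\alpha n_2,\dots$ end to end. Given $\theta\in[0,1)$, select cluster $i$ if $u_i>0$ and its interval meets $\theta+\mathbf Z$. Let $A$ consist of one point of $U$ from each selected cluster. Since $\alpha n_i\le1$, a cluster with $u_i>0$ is selected for a set of $\theta$ of measure $\alpha n_i$.

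The clusters with a point in an interval $I$ are consecutive, and their total size is at most $D|I|+K+2R$. Hence
$$\#(A\cap I)\le\alpha(D|I|+K+2R)+1.$$
So $\Lambda=S'\cup A$ is $(D(1+\alpha),K')$-regular for a fixed $K'$, and Lemma 2 applies to it.

*Volume.* Condition on the amplitudes outside $A$. Take two values of $(a_t)_{t\in A}$ that make $S'$ consistent, and subtract the corresponding measures $\mu-\mu'$. The result lives on $\Lambda$ and has $\|\cdot\|_\Omega$ at most $6\epsilon\sqrt L$. Its mass at $t\in A$ is the difference of the two values of $a_t$, because $A\cap S'=\emptyset$.

By Lemma 2 with $X=\emptyset$, the consistent values therefore lie in an ellipsoid with semi-axes $C\epsilon\sqrt L/w_t(\Lambda)$. A ball of radius $r$ in $\mathbf R^k$ has volume at most $(Cr^2/k)^{k/2}$. Also $|A|\le u\le CL$. Enlarging the constant, we get
$$\mathbf P(S'\text{ consistent})\le(CL/u)^{u/2}\prod_{t\in A}\frac{\epsilon}{w_t(\Lambda)}.\tag{5}$$

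*Weights.* Put $d(x)=\min(1,\operatorname{dist}(x,S))$. Let $V_i$ consist of the points of $V$ at distance less than $\rho/2$ from cluster $i$. These sets are disjoint.

Let $t\in A$ belong to cluster $i$. The $n_i-u_i$ other points of $\Lambda$ in that cluster each contribute at least $\Delta$ to $w_t(\Lambda)$. A point $x\in V_i$ contributes at least $d(x)$. Every remaining factor is at least $\rho/2$, and only boundedly many differ from $1$. Thus
$$w_t(\Lambda)\ge c\,\Delta^{n_i-u_i}\prod_{x\in V_i}d(x).$$

Insert this in (5). The left side of (5) does not depend on $\theta$, so we may take the geometric mean of the right side over $\theta$:
$$\mathbf P(S'\text{ consistent})\le(CL/u)^{u/2}\prod_{i:\,u_i>0}\Big(\epsilon\,\Delta^{u_i-n_i}\prod_{x\in V_i}d(x)^{-1}\Big)^{\alpha n_i}.$$
Because $\epsilon\le\Delta^R\le\Delta^{n_i}$,
$$(\epsilon\Delta^{u_i-n_i})^{n_i}=\epsilon^{u_i}(\epsilon/\Delta^{n_i})^{n_i-u_i}\le\epsilon^{u_i}.$$
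Using $\alpha n_i\le1$ and $d\le1$, we conclude that
$$\mathbf P(S'\text{ consistent})\le(CL/u)^{u/2}\,\epsilon^{\alpha u}\prod_{x\in V}d(x)^{-1}.$$

*Summation.* There are at most $(CL/u)^u$ choices of $U$. Summing a harmonic series around each point of $S$ gives
$$H:=\sum_{x\in\mathbb G\setminus S}d(x)^{-1}\le CL\Delta^{-1}\log(1/\Delta).$$
The sum of $\prod_{x\in V}d(x)^{-1}$ over sets $V$ of size $v$ is at most $H^v/v!\le(3H/v)^v$. ∎

The summation step is where the coherence of the low-pass system is offset. A competitor close to $S$ is hard to reject, but there are correspondingly few such competitors.

## 4 Counting at the Critical Density

Proposition 1 requires $\alpha<\kappa-1$. In the jittered model, a determinant estimate reaches the endpoint. Let $\mathcal J$ be the family of supports of that model.

**Proposition 2** *Let $1<\kappa<2$ and $0<\epsilon\le1$, and put $\xi=\epsilon^{\kappa-1}/\Delta$. Fix $S\in\mathcal J$. Let $N(u)$ count the $S'\in\mathcal J$ with $|S\setminus S'|=u$ that carry a real measure $\mu'$ with $\|\mu'-\mu\|_\Omega\le2\epsilon\sqrt L$. For $L\ge L_0(\Delta,\epsilon,\Omega)$,*
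$$\mathbf EN(u)\le C^L\xi^u,$$
*where $C$ depends only on $\Omega$.*

**Proof.** Put $\alpha=\kappa-1$. Let $t_j,t_j'$ be the points of $S,S'$ in $[j,j+\frac12)$. Write $h_j=|t_j-t_j'|$ and $U=\{j:h_j>0\}$. For $\theta\in[0,1)$, let $P$ be the set of integers $0\le j<L-\lceil1/\alpha\rceil$ such that $[\alpha j,\alpha(j+1))$ meets $\theta+\mathbf Z$. Put $A=P\cap U$ and
$$\Lambda=S'\ \cup\ \{t_j:j\in A\}\ \cup\ \{j+\tfrac34:j\in P\setminus U\}.$$
This set has $M$ points, where $\kappa L-C\le M\le\kappa L$. List them increasingly as $x_0,\dots,x_{M-1}$, and set $x_{k+M}=x_k+L$. Then $x_k=kL/M+O(1)$. Modulo $L$, the points are at least $1/4$ apart, except for the pairs $t_j,t_j'$ with $j\in A$.

The Vandermonde matrix $W=(e^{-2\pi imx_k/L})_{0\le m,k<M}$ satisfies
$$|\det W|^2=\prod_{m=1}^{M-1}\prod_{k=0}^{M-1}2\sin\frac{\pi(x_{k+m}-x_k)}L.$$
For equispaced points this product equals $M^M$. We compare the two products for each $m$, writing $m^*=\min(m,M-m)$.

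If $m^*$ exceeds a large constant, expand the logarithm of each factor about $x_{k+m}-x_k=mL/M$. The linear terms sum to zero over $k$, and each remainder is $O((m^*)^{-2})$. The total loss in the logarithm is $O(L)$.

For the boundedly many other $m$, each factor is at least $c$ times its equispaced value. The exception is that each close pair occurs twice, with an additional factor $h_j$. Hence
$$|\det W|^2\ge M^MC^{-L}\prod_{j\in A}h_j^2.\tag{6}$$

Let $G$ be the Gram matrix of the functions $e^{-i\omega x_k}$ in $L_2[-\Omega,\Omega]$. It is real and symmetric. The band contains $M$ consecutive intervals of length $2\pi/L$. Therefore $G\ge\int_0^{2\pi/L}W_\phi^*W_\phi\,d\phi$, where each $W_\phi$ is $W$ times a diagonal unitary matrix. Concavity of $\det^{1/M}$ and (6) give
$$\det G\ge(2\pi/L)^M|\det W|^2\ge C^{-L}\prod_{j\in A}h_j^2.$$
Let $G_0$ be the submatrix obtained by deleting the points $t_j$, $j\in A$, and let $Q$ be its Schur complement in $G$. Hadamard's inequality gives $\det G_0\le C^L$. So $\det Q\ge C^{-L}\prod_Ah_j^2$.

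Condition on the amplitudes other than $a_{t_j}$, $j\in A$. As in Proposition 1, the difference $q$ of two consistent values of these amplitudes satisfies $q^TQq\le16\epsilon^2L$. Thus
$$\mathbf P(S'\text{ is counted})\le C^L\prod_{j\in A}(\epsilon/h_j).$$
Take the geometric mean over $\theta$. The last $\lceil1/\alpha\rceil$ indices affect the result by a factor bounded independently of $L$. For large $L$ we therefore obtain the bound $C^L\prod_{j\in U}(\epsilon/h_j)^\alpha$.

Since $\alpha<1$, the sum of $h_j^{-\alpha}$ over the choices of $t_j'\ne t_j$ is at most $C/\Delta$. There are at most $2^L$ choices of $U$. ∎

## 5 Diffuse Posteriors

Now let the support be random. Suppose the noise can be chosen so that $y$ is a function of a statistic $T=T(\mu)$, except on an event whose probability tends to zero as $L\to\infty$. Then every rule has expected loss at least
$$\mathbf E\|\mu-\mathbf E(\mu\mid T)\|_2^2-o(L).$$
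Indeed, we may assume that the rule outputs measures on $\mathbb G$ with masses in $[-1,1]$. Its loss on the exceptional event is then $O(L/\Delta)$, and $\Delta$ is fixed while $L\to\infty$.

Let $\mu'$, with support $S'$, be a conditionally independent copy of $\mu$ given $T$. Then
$$\mathbf E\|\mu-\mathbf E(\mu\mid T)\|_2^2=\tfrac12\mathbf E\|\mu-\mu'\|_2^2\ \ge\ \mathbf E\|\mu\|_2^2-\mathbf E|S\cap S'|.\tag{7}$$

We shall take $T$ to be a quantization of the data. Consider supports satisfying
$$\sum_k\#(S\cap[k,k+1))^2\le5L.\tag{8}$$

**Lemma 3** *For $0<\epsilon\le1$ and $L\ge L_0(\epsilon,\Omega)$, the transforms of all spike trains satisfying (8) can be covered by $(C/\epsilon)^{\kappa L}$ balls of radius $\epsilon\sqrt L$ in $L_2[-\Omega,\Omega]$.*

**Proof.** We use the following classical fact [12]. On an interval of length $\ell$, the operator with kernel $\sin\Omega(x-x')/\pi(x-x')$ has $\kappa\ell+o(\ell)$ eigenvalues above any fixed level in $(0,1)$.

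The function $f=\chi\star\mu$ has the same transform as $\mu$ on the band. By (4), its $L_2$ norm is at most $C\sqrt L$. Its norm outside $[-\sqrt L,L+\sqrt L]$ is $o(1)$. Apply the eigenvalue count on this interval, at level $c\epsilon^2$. It shows that $\hat\mu$ lies within $\epsilon\sqrt L/2$ of a fixed ball of radius $C\sqrt L$ and real dimension $\kappa L+o(L)$. The volume bound for covering that ball proves the lemma. ∎

Let $\mathcal G$ be a family of supports satisfying (8), with $\mathbf P(S\in\mathcal G)\to1$. For $S\in\mathcal G$, let $T$ be the center of the first ball containing $\hat\mu$. The noise $z=T-\hat\mu$ is allowed in (1). For other supports, give $T$ a dummy value.

**Lemma 4** *Fix $D<\kappa$, $K$, $\rho$, and $s>0$. Suppose each member of $\mathcal G$ has probability at most $C^L\Delta^{sL}$ and contains a $\rho$-separated, $(D,K)$-regular subset of at least $sL$ points. Let $\mathcal B$ be any set of pairs of supports. Let $N_{\mathcal B}$ count the $S^*\in\mathcal G$ with $(S,S^*)\in\mathcal B$ that carry a measure $\mu^*$ with masses in $[-1,1]$ and $\|\mu^*-\mu\|_\Omega\le2\epsilon\sqrt L$. Then*
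$$\mathbf P\big((S,S')\in\mathcal B\big)\le o(1)+C^L\Delta^{sL}\epsilon^{(s-\kappa)L}\ \mathbf E[N_{\mathcal B};\,S\in\mathcal G].$$

**Proof.** Condition on $S=S^*\in\mathcal G$ and on the amplitudes outside its separated subset. By Lemma 2, a given value $y$ of $T$ confines the other amplitudes to a ball of radius $C\epsilon\sqrt L$. Their number lies between $sL$ and $CL$. Hence
$$\mathbf P(S=S^*,\,T=y)\le C^L\Delta^{sL}\epsilon^{sL}.$$
By Lemma 3, the centers with $\mathbf P(T=y)\le2^{-L}(\epsilon/C)^{\kappa L}$ have total probability at most $2^{-L}$. At every other center, each support has conditional probability at most $C^L\Delta^{sL}\epsilon^{(s-\kappa)L}$.

Finally, given $\mu$, the support $S'$ has law $\mathbf P(\,\cdot\mid T)$. When $S\in\mathcal G$, we also have $S'\in\mathcal G$ and $\|\mu'-\mu\|_\Omega\le2\epsilon\sqrt L$. ∎

## 6 Proofs for Section 1

### 6.1 Proof of Theorem 2

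Let $S'$ be the support of a sparsest feasible reconstruction $\tilde\mu$. Since $\mu$ is itself feasible, $|S'|\le|S|$ and $\|\tilde\mu-\mu\|_\Omega\le2\epsilon\sqrt L$. So $S'$ is counted in Proposition 1, with $D=\rho=1$, $K=R$, $\sigma=0$ and $v\le u$.

For a large enough constant, the last factor in that proposition increases with $v$ on this range. Therefore
$$\sum_{v\le u}\mathbf EN(u,v)\le\big(C(L/u)^{5/2}\vartheta\big)^u.$$
Put $q=C(L/k)^{5/2}\vartheta$. If $q\le1/2$, summing over $u\ge k$ gives $\mathbf P(u^*\ge k)\le2q^k\le(2q)^k$. If $q>1/2$, the bound $(2q)^k$ is trivial. This proves (2).

For (3), apply Lemma 2 with $\Lambda=S$, $X=S'\setminus S$ and $\nu=\tilde\mu-\mu$. We have $|X|\le u^*$ and $w_t(S)\ge\Delta^{R-1}$. The set $X$ and the points of $S$ in excluded cells number at most $Cu^*$, and $|\nu\{t\}|\le2$ at each. The other sites contribute at most $C\Delta^{2-2R}\epsilon^2L$. ∎

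### 6.2 Proof of Theorem 1

*Part a.* Choose $\alpha$ with $1/b<\alpha<\min(1/R,\kappa-1)$. Then $\vartheta\to0$. Write the right side of (2) as $(r/k)^{5k/2}$, where $r=CL\vartheta^{2/5}$. Summing separately over $k\le2r$ and $k>2r$ gives $\mathbf Eu^*\le4r$. By (3),
$$\mathcal E\le C(\vartheta^{2/5}+\Delta^2)\to0.$$

*Part b, $b<R$.* We may replace the supremum over supports by an average. Choose $x_i\in\Delta\mathbf Z\cap[3Ri,3Ri+1)$ for $0\le i<\lfloor L/3R\rfloor$. Independently for each $i$, occupy the sites $x_i+k\Delta$ either for $0\le k<R$ or for $1\le k\le R$, with equal probabilities. For small $\Delta$, the Rayleigh index is at most $R$.

As in Donoho's lower bound, use the finite differences
$$\nu_i=\sum_{k=0}^R(-1)^k\binom Rk\delta_{x_i+k\Delta}.$$
From each cluster of the first type, subtract $a_{x_i}\nu_i$, and let $T$ be the resulting measure. The change in $\hat\mu$ contains the factor $(1-e^{-i\omega\Delta})^R$. By (4), its norm is at most $C\Delta^R\sqrt L$, so it is an allowed noise for small $\Delta$.

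This operation carries the amplitudes of a first-type cluster to those of a second-type cluster by a linear map of determinant $\pm1$. With probability at least $c$, a cluster is of the first type, has $2^{-R-2}\le|a_{x_i}|\le2^{-R-1}$, and has its other amplitudes in $[-\frac12,\frac12]$. The image amplitudes then lie in $[-1,1]$. Given $T$, the two explanations of this cluster are equally likely, and they differ by at least $2^{-R-2}$ in $\|\cdot\|_2$. The left side of (7) is therefore at least $cL$.

*Part b, $b<1/(\kappa-1)$.* Choose $s<\lambda<1$ so close to $1$ that
$$\gamma=s-(\kappa-s)b>0.$$
Choose one site uniformly and independently in each interval $[i/\lambda,(i+1)/\lambda-1)$, for $0\le i<\lfloor\lambda L\rfloor$. These supports have Rayleigh index $1$ and satisfy the hypotheses of Lemma 4.

At most $C^L\Delta^{-\gamma L/2}$ of them omit fewer than $\gamma L/2$ points of a given one. Lemma 4 gives
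$$\mathbf P(|S\setminus S'|<\gamma L/2)\le o(1)+(C\Delta^{\gamma/2})^L,$$
which tends to zero when $\Delta$ is small. With probability tending to one, at most $\gamma L/4$ amplitudes of $\mu$ are smaller than $\gamma/8$ in absolute value. Hence $\|\mu-\mu'\|_2^2\ge\gamma^3L/256$ with probability tending to one, and (7) applies.

Finally, $\mathcal E$ is nonincreasing in $\Omega$, since a rule may discard data. The case $\Omega\le\pi$ follows by comparison with a bandwidth slightly above $\pi$. ∎

### 6.3 Proof of Theorem 4

Put $\xi=\epsilon^{\kappa-1}/\Delta$, and fix $\eta\in(0,1)$.

Suppose $\xi\to0$. Reconstruct by any measure carried by a member of $\mathcal J$, with masses in $[-1,1]$, that fits the data within $\epsilon\sqrt L$. By Proposition 2, the probability that such a measure can omit $\eta L$ or more true sites is at most $(L+1)(C\xi^\eta)^L$. For small $\Delta$, this tends to zero. Otherwise Lemma 2, used as in Section 6.1, bounds the loss by $C(\eta+\epsilon^2)L$. Since $\eta$ is arbitrary, $\mathcal E_J\to0$.

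Suppose $\xi\to\infty$. By monotonicity in $\epsilon$, we may assume $\epsilon\le1$. Apply Lemma 4 with $\mathcal G=\mathcal J$ and $s=1$. Proposition 2 gives
$$\mathbf P(|S\cap S'|\ge\eta L)\le o(1)+(C/\xi)^L\,(L+1)\,C^L\xi^{(1-\eta)L}.$$
This tends to zero once $\xi^\eta$ exceeds a constant. Since $\mathbf E\|\mu\|_2^2=L/3$, inequality (7) gives $\mathcal E_J\ge1/3-\eta$. The zero estimate gives $\mathcal E_J\le1/3$. ∎

### 6.4 Proof of Theorem 3

**Good supports.** Fix a small $\tau>0$, and put $D=1+\tau$. Call $S$ *good* if it satisfies (8), if $\big||S|-L\big|\le\tau L$, and if it is a disjoint union $S_0\cup S_1$ where

- $S_0$ is $\rho$-separated and $(D,K)$-regular;
- $|S_1|\le\tau L$.

Fix one such splitting for each good support.

We can choose $\rho$ and $K$, depending only on $\tau$, so that a Bernoulli support is good with probability tending to one. To see this, first delete each point with a neighbor closer than $\rho$. This removes at most $2\rho$ points per unit length in expectation. Next, in consecutive blocks of integer length $\ell\ge1/\tau$, delete any surplus over $D\ell$ points. This removes at most $\sqrt{\ell+1}$ points per block in expectation. Take $\rho$ small, $\ell$ large and $K=2D\ell$. The law of large numbers for finitely dependent variables gives the claim. It also gives (8), since each squared cell count has mean less than $4$.

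**The count.** Suppose $b\ge1$, $0<\alpha\le1$ and $D(1+\alpha)<\kappa$. Fix a good $S$. Let $N(u)$ count the good $S'$ with $|S_0\setminus S_0'|=u$ that carry a measure $\mu'$ with masses in $[-1,1]$ and $\|\mu'-\mu\|_\Omega\le2\epsilon\sqrt L$. We claim that, for small $\Delta$,
$$\mathbf EN(u)\le\Delta^{(\alpha b-1)u-(b+5)\tau L}.\tag{9}$$

Condition on the amplitudes on $S_1$. Round the masses of $\mu'$ on $S_1'$ to multiples of $c\epsilon$. By (4) and (8), this changes $\mu'$ by at most $\epsilon\sqrt L$ in $\|\cdot\|_\Omega$. There are at most $C^L(\Delta\epsilon)^{-\tau L}$ choices of $S_1'$ and the rounded masses.

For each choice, let $\sigma$ be the rounded measure minus the restriction of $\mu$ to $S_1$. Then $S_0'$ is consistent in the sense of Proposition 1, applied to $S_0$ with $R=1$. Moreover $v\le u+3\tau L$. Summing that proposition over $v$ yields
$$\mathbf EN(u)\le(C\log(1/\Delta))^{CL}\,(\Delta\epsilon)^{-\tau L}\,\epsilon^{\alpha u}\,\Delta^{-u-3\tau L}.$$
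For small $\Delta$, the first factor is at most $\Delta^{-\tau L}$. This proves (9).

**The case $b>e(1,\Omega)$.** Fix $\eta\in(0,1)$, and choose $1/b<\alpha<\min(1,\kappa-1)$. Take $\tau\le\eta$ so small that
$$D(1+\alpha)<\kappa,\qquad D\le(1+\kappa)/2,\qquad(b+6)\tau\le(\alpha b-1)\eta.$$
Reconstruct by any measure carried by a good set, with masses in $[-1,1]$, that fits the data within $\epsilon\sqrt L$. Output zero if there is none. By (9), with probability tending to one, $S$ is good and every such reconstruction has $u<\eta L$.

On this event the error is supported on $S_0\cup X$, where
$$X=S_1\cup S_1'\cup(S_0'\setminus S_0),\qquad|X|\le6\eta L.$$
Apply Lemma 2 with density parameter $(1+\kappa)/2$, so that $\delta$ depends only on $\Omega$. It excludes at most $C_\Omega\eta L$ cells. By (8) and Cauchy–Schwarz, these contain at most $C_\Omega\sqrt\eta\,L$ points of $S$. The loss is therefore at most $C_\Omega\sqrt\eta\,L+C\epsilon^2L$. The complementary event contributes $o(L)$. Let $\Delta\to0$ and then $\eta\to0$.

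**The case $1\le b<1/(\kappa-1)$.** Here $\kappa<2$. Put $\gamma=1-(\kappa-1)b>0$, and fix $\eta\in(0,1)$. For small $\tau$, the choice $\alpha=\kappa-1-5\tau$ is allowed in (9).

Apply Lemma 4 to the good supports, with $s=1-2\tau$. Its hypotheses hold because a support $S^*$ has probability at most $\Delta^{|S^*|}$. The factor in front of the expectation is at most $\Delta^{(\gamma-O(\tau))L}$ for small $\Delta$.

If $|S\cap S'|\ge\eta L$, then $u\le(1-\eta+3\tau)L$. By (9), the expected number of such competitors is at most $2L\,\Delta^{-(\gamma(1-\eta)+O(\tau))L}$. The implied constants depend only on $b$. Consequently,
$$\mathbf P(|S\cap S'|\ge\eta L)\le o(1)+2L\,\Delta^{(\gamma\eta-O(\tau))L}\to0,$$
provided $\tau$ is small compared with $\gamma\eta$. Since $\mathbf E\|\mu\|_2^2=L/3+O(1)$, inequality (7) gives $\mathcal E_B\ge1/3-\eta$.

**The case $b<1$.** Divide $\mathbb G$ into blocks of $m=\lfloor c\epsilon/\Delta\rfloor$ consecutive sites, and move each spike to the left end of its block. The change is the derivative of a sum of terms $\pm a_t\mathbf 1_{I_t}(x)\,dx$, with $|I_t|\le m\Delta$. When (8) holds, (4) bounds its $\|\cdot\|_\Omega$ norm by $Cm\Delta\sqrt L\le\epsilon\sqrt L$.

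We may therefore take $T$ to be the list of block sums. By exchangeability, $\mathbf E(\mu\mid T)$ is constant on each block. Hence
$$\mathbf E\|\mathbf E(\mu\mid T)\|_2^2=\frac L{3m}+O(1),$$
and $\mathcal E_B\ge(1-1/m)/3$. Finally, $m\to\infty$ as $\Delta\to0$. ∎

## 7 Proofs for Section 2

### 7.1 Proof of Lemma 1

We use Ingham's inequality [10]. If a finite set has gaps at least $\ell$, and $\Omega_1>\pi/\ell$, then
$$\int_{-\Omega_1}^{\Omega_1}\Big|\sum_sc_se^{-i\omega s}\Big|^2d\omega\ge c(\Omega_1,\ell)\sum_s|c_s|^2.$$
By duality, there is a function with spectrum in $[-\Omega_1,\Omega_1]$, bounded by $C(\Omega_1,\ell)$, that equals $1$ at a chosen point of the set and $0$ at the others.

Choose $D<D_1<D_2<\kappa$, and put $\delta=\min(1,(\Omega-\pi D_2)/2)$. Choose an integer $m$ so large that
$$\ell:=m/D_1\ge1,\qquad(m+1-K)/D\ge\ell.$$
Any $m+1$ consecutive points of $\Lambda$ then span at least $\ell$. Split $\Lambda$ into $m$ subsequences by taking every $m$th point.

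Let $F$ consist of the points of $\Lambda\setminus\{t\}$ at distance less than $\ell$ from $t$. Its size is bounded. Delete $F$ from each subsequence, and adjoin $t$. Each resulting set has gaps at least $\ell$. Ingham's inequality, with $\Omega_1=\pi D_2/m$, gives bounded functions $f_1,\dots,f_m$ that equal $1$ at $t$ and vanish on the rest of their respective sets.

Fix a Schwartz function $h$ with $h(0)=1$ and spectrum in $[-\delta,\delta]$. Then
$$\psi_t(x)=h(x-t)\prod_{s\in F}(x-s)\prod_{i=1}^mf_i(x)$$
has the required spectrum, zeros and decay. Since $\ell\ge1$, we have $|\psi_t(t)|=\prod_{s\in F}|t-s|\ge w_t(\Lambda)$. ∎

### 7.2 Proof of Lemma 2

The real $L_2$ functions with spectrum in $[-\delta,\delta]$ have reproducing kernels
$$\phi_s(x)=\frac{\sin\delta(x-s)}{\pi(x-s)}.$$
Each such function satisfies $\sum_{k\in\mathbf Z}f(k)^2=\|f\|_{L_2}^2$ and $\sup|f|\le\sqrt{\delta/\pi}\,\|f\|_{L_2}$.

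Let $\Pi$ be the orthogonal projection onto the span of $\{\phi_s:s\in X\}$. Expanding in an orthonormal basis of that span gives
$$\sum_{k\in\mathbf Z}\|\Pi\phi_k\|_{L_2}^2\le|X|.$$
Exclude the cells $[k,k+1)$ for which $\|\Pi\phi_k\|_{L_2}^2>\delta/16\pi$. There are at most $16\pi|X|/\delta$ of them. For every other $k$, the function
$$g_k=\frac{2\pi}\delta(\phi_k-\Pi\phi_k)$$
vanishes on $X$, is bounded by $3$, and is at least $1$ on $[k,k+1)$.

Let $f$ be the function whose transform is $\hat\nu$ restricted to $[-\Omega,\Omega]$. Take $t\in\Lambda$ in a retained cell $[k,k+1)$. The product $\psi_tg_k$ has spectrum in $[-\Omega,\Omega]$, so
$$\nu\{t\}\psi_t(t)g_k(t)=\int\psi_tg_k\,d\nu=\int\psi_tg_kf\,dx.$$
By Lemma 1 and Cauchy–Schwarz,
$$w_t(\Lambda)^2\nu\{t\}^2\le C\int f(x)^2(1+|x-t|)^{-2}dx.$$
Sum over $t$, using the regularity of $\Lambda$ and the identity $2\pi\|f\|_{L_2}^2=\|\nu\|_\Omega^2$. ∎

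## 8 Discussion

### 8.1 Relation to Other Work

Stability results for low-pass data that hold for all amplitudes [4, 5, 6, 8, 13, 14, 15] necessarily assume at least two measurements per spike. Positivity does not remove this restriction, since the combs of Section 1.1 are positive.

It is well known that, without noise, about one measurement per nonzero coefficient identifies almost every sparse signal; see [9, 20]. Such statements do not determine how the tolerable noise depends on $\Delta$. For random measurement matrices, union bounds over supports give noise thresholds [1, 17, 19], and an all-or-nothing transition was proved in [18]. Our first-moment method follows that literature. The comparison of two posterior samples is likewise a standard device.

The new difficulty is that the low-pass matrix is fixed and extremely coherent: neighboring columns differ by $O(\Delta)$. Propositions 1 and 2 show that, once $\kappa<1+1/R$, this coherence costs nothing in the exponent beyond the information count of Section 1.4. We know of no earlier determination of the noise exponent for $\pi<\Omega<2\pi$.

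Lemma 1, and Lemma 2 with $X=\emptyset$, are versions of the inequalities in [2, 3]. The trace argument in Section 7.2 is of the kind used in [16]. The use of interpolating functions, the completion of a support to a nearly equispaced set, and feasible reconstruction all come from [8]. Bernoulli supports are a standard model in seismic deconvolution [11].

### 8.2 The Lattice Constraint

Our results require the object to lie on the lattice. Rounding a continuous object to the lattice produces a model error of order $\Delta$. For $\Omega<2\pi$ the critical exponent exceeds $1$, so that error is already too large. The theorems do not give off-lattice recovery in this range.

### 8.3 Remaining Questions

Theorems 1 and 3 do not decide the case in which $b$ equals the critical exponent. When $\Omega>\pi(1+1/R)$, we may take $\alpha=1/R$ in Theorem 2. The error then tends to zero for $\epsilon=o((\Delta/\log(1/\Delta))^R)$, while the proof in Section 6.2 shows that it does not for $\epsilon\ge C\Delta^R$. We do not know whether the logarithm can be removed.

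The proofs use one spatial dimension and a single frequency interval. They give no efficient algorithm. It remains open whether the exponent $\pi/(\Omega-\pi)$ can be attained in time polynomial in $L$ and $1/\Delta$.
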